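# AN EXACT CRITERION FOR THE ALMOST SURE CONVERGENCE OF CERTAIN CONDITIONALLY IDENTICALLY DISTRIBUTED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_n)$ have predictive distributions $\sigma_n=Q_n\sigma_{n-1}+(1-Q_n)\delta_{X_n}$, with predictable weights $Q_n\in(0,1]$. Berti, Dreassi, Pratelli and Rigo proved that $X_n$ converges a.s. if the weights are bounded away from $0$ and $1$. We find the weakest condition on the law of the weights which guarantees this conclusion. Define
$$\lambda_0=c,\qquad \lambda_n=\lambda_{n-1}+\frac{(1-Q_n)^2\,\lambda_{n-1}^2}{Q_n\,\{1+(1-Q_n)\lambda_{n-1}\}}.$$
Then $X_n$ is eventually constant, a.s. on the event that $\sum_n 1/\lambda_n<\infty$ for all $c>0$. If $\sigma_0$ is nondegenerate and the weights are deterministic, or are drawn before the data, this condition is also necessary for a.s. convergence. No regularity of the weights is assumed. In particular, we characterize the time-dependent Pólya urns in which monopoly has probability one. An explicit sufficient condition is $R_0<\infty$ and $\sum_n(n^{-1}\log R_n)^2=\infty$, where $R_n=\sum_{k\ge n}\prod_{i\le k}Q_i$. It is optimal among nonincreasing upper bounds on $R_n$.

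*Mathematics Subject Classification.* 60F15, 60G09, 60G25, 60G42.

*Key words and phrases.* Almost sure convergence, Conditional identity in distribution, Monopoly, Predictive distribution, Time-dependent Pólya urn.

## 1. Introduction

In what follows, $S$ denotes a Borel subset of a Polish space, with Borel $\sigma$-field $\mathcal B$, and $\sigma_0$ is a fixed probability measure on $\mathcal B$. All random variables are defined on a probability space $(\Omega,\mathcal A,P)$ equipped with a filtration $(\mathcal G_n:n\ge0)$. For each $n\ge1$,

- $X_n$ is an $S$-valued, $\mathcal G_n$-measurable random variable;
- $Q_n$ is a $(0,1]$-valued, $\mathcal G_{n-1}$-measurable random variable, called the $n$-th *weight*.

The standing assumption is
$$P(X_{n+1}\in\cdot\mid\mathcal G_n)=\sigma_n\ \text{ a.s. for } n\ge0,\quad\text{where}\quad \sigma_n=Q_n\,\sigma_{n-1}+(1-Q_n)\,\delta_{X_n}\ \text{ for } n\ge1. \tag{1}$$
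The value $Q_n=0$ is left out, as it forces $X_m=X_n$ a.s. for all $m\ge n$. We write
$$\Pi_0=1,\qquad \Pi_n=\prod_{i=1}^nQ_i,\qquad R_n=\sum_{k\ge n}\Pi_k.$$
Thus, $\Pi_n$ is the coefficient of $\sigma_0$ in the predictive distribution $\sigma_n$.

The weights are said to be *exogenous* if they are all $\mathcal G_0$-measurable. This means that they are deterministic, or are drawn before the data.

1.1. **Recursive predictive distributions.** Sequences satisfying (1), with $Q_n$ a function of $(X_1,\dots,X_{n-1})$, were proposed for Bayesian prediction in [3]. They are conditionally identically distributed (c.i.d.) in the sense of [5]. Dirichlet sequences and the Beta-GOS processes of [1] are examples with exogenous weights.

Our starting point is the strong limit theorem of Berti, Dreassi, Pratelli and Rigo [4]. It states that $X_n$ converges a.s. if
$$\alpha\le Q_n\le\beta\quad\text{a.s. for all } n,\quad\text{for some constants } 0<\alpha\le\beta<1. \tag{2}$$
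They remark that the lower bound can be relaxed to $\liminf_nE(Q_n^{-2})<\infty$. They also show that, for nondegenerate $\sigma_0$, convergence in probability fails if $\sum_n(1-Q_n)<\infty$ a.s. These results do not apply when $1-Q_n$ tends to $0$ without being summable, which is the usual behavior of a learning rate.

1.2. **Time-dependent Pólya urns.** If $S=\{0,1\}$, $\sigma_0$ is nondegenerate and the weights are deterministic, $(X_n)$ is the sequence of colors drawn from a Pólya urn with total mass $1/\Pi_n$ at time $n$. In this setting, convergence of $X_n$ is called *monopoly*. The larger event that $\sigma_n\{1\}$ tends to $0$ or $1$ is called *domination*.

Pemantle [9] proved that domination has probability one if and only if $\sum_n(1-Q_n)^2=\infty$. Sidorova [11] proved that monopoly has positive probability if and only if $R_0<\infty$, and has probability one if $\limsup_nQ_n<1$. The event of domination without monopoly is left open in [11, Remark 3]. Related conditions for a positive probability of domination appear in [2] and [8].

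As far as we know, the available theorems on a.s. convergence of $X_n$ all keep the weights away from $1$.

1.3. **Main results.** For $c>0$, define $\lambda_n=\lambda_n(c)$ by
$$\lambda_0=c,\qquad \lambda_n=\lambda_{n-1}+\frac{(1-Q_n)^2\,\lambda_{n-1}^2}{Q_n\,\{1+(1-Q_n)\lambda_{n-1}\}}, \tag{3}$$
and let
$$\kappa=\inf\Big\{c>0:\ \sum_n\frac1{\lambda_n(c)}<\infty\Big\},\qquad\text{with }\inf\emptyset=\infty.$$
The quantity $\kappa$ depends on the weights only. Our criterion (Theorems 5 and 7) is as follows.

- For arbitrary predictable weights, $X_n$ is eventually constant a.s. on $\{\kappa=0\}$.
- If the weights are exogenous and $\sigma_0$ is nondegenerate, $X_n$ converges a.s. **if and only if** $\kappa=0$ a.s.
- If the weights are deterministic and $\sigma_0$ vanishes on singletons, the expected number of limit points of $(X_n)$ lies between $\kappa$ and $1+2\kappa$.

For the urn, monopoly therefore has probability one exactly when $\kappa=0$. In Pemantle's regime $\sum_n(1-Q_n)^2=\infty$, domination without monopoly has positive probability exactly when $\kappa>0$.

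When the weights depend on the data, $\kappa=0$ a.s. is no longer necessary. It is still the weakest sufficient condition that can be put on the law of $(Q_n)$, and no condition on that law is both necessary and sufficient (Example 8).

The criterion yields tests which do not involve the recursion (Theorem 9 and Corollary 10).

- For arbitrary predictable weights, $X_n$ is eventually constant a.s. on the event
$$R_0<\infty\quad\text{and}\quad\sum_n\Big(\frac{\log R_n}{n}\Big)^2=\infty.$$
This test is optimal among nonincreasing upper bounds on $R_n$.
- In particular, (2) can be replaced by
$$\liminf_n\ \sqrt{\frac{\log n}{n}}\ \sum_{i=1}^n(1-Q_i)>0\quad\text{a.s.}$$
For comparison, (2) makes the sum grow linearly.

One might expect the conditions $\sum_n(1-Q_n)^2=\infty$ and $R_0<\infty$ of Subsection 1.2 to imply a.s. convergence when taken together. This is false, even for deterministic nondecreasing weights. Theorem 11 gives a family of such weights in which the threshold for a.s. convergence is a tower of exponentials.

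The paper is concerned with a.s. convergence only. The central limit theorem of [4] is not considered.

## 2. Preliminaries

For $B\in\mathcal B$, define
$$I(B)=\{X_n\in B\text{ for infinitely many }n\}.$$
Further, let
$$C=\{X_n\text{ is eventually constant}\},$$
and let $N\le\infty$ be the number of limit points of $(X_n)$ in $S$.

2.1. **Limit points and convergence in probability.** Fix $B\in\mathcal B$. Since $Q_n$ is predictable, $\sigma_n(B)$ is a bounded martingale. Hence $P(X_m\in\cdot\mid\mathcal G_n)=\sigma_n$ a.s. for all $m>n$, which is the c.i.d. property. In particular, each $X_n$ has law $\sigma_0$.

We use Lévy's form of the Borel–Cantelli lemma [12, Section 12.15]: if $H_n\in\mathcal G_n$, the events $\{H_n\text{ infinitely often}\}$ and $\{\sum_nP(H_{n+1}\mid\mathcal G_n)=\infty\}$ agree a.s. It gives
$$I(B)=\Big\{\sum_n\sigma_n(B)=\infty\Big\}\quad\text{a.s.} \tag{4}$$

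The next two lemmas adapt known urn arguments to a general state space; see [9] and [11].

**Lemma 1.** *Almost surely on $\{R_0<\infty\}$, the sequence $(X_n)$ takes finitely many values. If $\sigma_0(B)>0$, then $I(B)$ occurs a.s. on $\{R_0=\infty\}$. Almost surely on $\{R_0=\infty\}$, the set of limit points of $(X_n)$ is the support of $\sigma_0$. Consequently,*
$$C=\{X_n\text{ converges}\}=\{N=1\}\quad\text{a.s.}$$

*Proof.* The first claim follows from Lévy's lemma, because
$$P\big(X_{n+1}\notin\{X_1,\dots,X_n\}\mid\mathcal G_n\big)\le\Pi_n.$$
The second follows from (4) and $\sigma_n(B)\ge\Pi_n\,\sigma_0(B)$. For the third, apply the second to a countable base of $S$, and note that every $X_n$ lies a.s. in the support of $\sigma_0$.

The last claim is trivial if $\sigma_0$ is degenerate. Otherwise, the three events agree a.s. on $\{R_0<\infty\}$, and all fail a.s. on $\{R_0=\infty\}$. □

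**Lemma 2.** *Suppose the weights are deterministic and $\sigma_0$ is nondegenerate. Then $X_n$ converges in probability if and only if $\sum_n(1-Q_n)^2=\infty$.*

*Proof.* Let $d$ be a bounded complete metric for the Polish space containing $S$, and set $h_n=E\iint d(x,y)\,\sigma_n(dx)\,\sigma_n(dy)$. Then $h_0>0$, and (1) gives
$$h_n=\{Q_n^2+2Q_n(1-Q_n)\}\,h_{n-1}=\{1-(1-Q_n)^2\}\,h_{n-1}.$$
By the c.i.d. property, for $m>n$,
$$E\,d(X_n,X_m)=E\int d(X_n,y)\,\sigma_n(dy)=Q_n\,h_{n-1}.$$
If the series converges, this has a positive limit. If it diverges, $(X_n)$ is Cauchy in probability. Its limit has law $\sigma_0$, and so belongs to $S$ a.s. □

2.2. **The recursion.** The statements of this subsection hold at every point of $\Omega$.

The right side of (3) is increasing in $\lambda_{n-1}$ and nonincreasing in $Q_n$. Hence $\sum_n1/\lambda_n(c)$ converges for $c>\kappa$ and diverges for $c<\kappa$. Moreover, $\kappa$ is a Borel function of $(Q_n)$, and it does not decrease when the weights are increased.

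Fix $c>0$ and $n\ge1$, and abbreviate $q=Q_n$, $a=1-q$, $\lambda=\lambda_{n-1}$ and $\lambda'=\lambda_n$. Then (3) is equivalent to each of the identities
$$q\lambda'=\lambda-\frac{a\lambda}{1+a\lambda},\qquad\qquad \frac1\lambda-\frac1{\lambda'}=\frac{a^2}{q+a\lambda}. \tag{5}$$
Define
$$u_n=\Pi_n\lambda_n\qquad\text{and}\qquad d_n=\frac{1-Q_n}{Q_n+(1-Q_n)\lambda_{n-1}}.$$
From (5),
$$0\le u_{n-1}-u_n\le\Pi_{n-1},\qquad \frac{u_{n-1}}{u_n}=1+d_n,\qquad (1-Q_n)\,d_n=\frac1{\lambda_{n-1}}-\frac1{\lambda_n}. \tag{6}$$
Thus $u_n$ decreases from $u_0=c$ to a limit $u_\infty\ge0$.

**Lemma 3.**

(a) *$\sum_n1/\lambda_n<\infty$ if and only if $R_0<\infty$ and $u_\infty>0$.*

(b) *$\kappa<\infty$ if and only if $R_0<\infty$.*

(c) *If $\sum_n(1-Q_n)^2<\infty$, then $\kappa>0$.*

*Proof.* (a) We have $1/\lambda_n=\Pi_n/u_n$ and $u_\infty\le u_n\le c$. This proves the "if" part, and shows that convergence of the series implies $R_0<\infty$. Since $d_n\le1/\lambda_{n-1}$, convergence also implies $u_\infty=c\prod_n(1+d_n)^{-1}>0$.

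(b) This follows from (a) and the bound $u_\infty\ge c-R_0$ given by (6).

(c) The sum $s=\sum_n(1-Q_n)^2/Q_n$ is finite. By (5), $1/\lambda_n\ge1/c-s$ for all $n$, and this is positive for small $c$. □

## 3. Results

The proofs compare $\sigma_n(B)$ with $1/\lambda_n$ by means of three bounded processes.

Two of the ingredients are borrowed. Exponential martingales whose parameter solves a recursion are classical for branching processes [7], and a backward recursion for the Laplace transform of the urn is used in [11, Proposition 2.3]. The exponent $1+kq-q^k$ below is, for integer $k$, the mean number of lineages left when each of $k$ lineages joins a merger with probability $1-q$. This quantity underlies Schweinsberg's criterion for coalescents [10].

The advantage of (3) is that one sequence gives bounds in both directions. It also runs forward in time, so that $\lambda_n$ is predictable even when the weights depend on the data.

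**Lemma 4.** *Fix $c>0$ and $B\in\mathcal B$, and let $Z_n=\sigma_n(B)$. The processes*
$$U_n=(1-Z_n)-(1-Z_n)^{1+2\lambda_n},\qquad V_n=e^{-\lambda_nZ_n},\qquad W_n=e^{-1/\lambda_n}(1-Z_n)(1-e^{-\lambda_nZ_n})$$
*take values in $[0,1]$. Moreover:*

(a) *$(U_n)$ and $(V_n)$ are supermartingales, and $(W_n)$ is a submartingale;*

(b) *$\limsup_n\lambda_nZ_n=\infty$ a.s. on $\{\kappa<c\}\cap I(B)$;*

(c) *if $\sigma_0(B)>0$, then $\lambda_nZ_n\to0$ a.s. on $\{\kappa>c\}\setminus I(B)$.*

*Proof.* (a) Use the abbreviations of (5) and put $z=Z_{n-1}$. The variables $q,a,\lambda,\lambda',z$ are $\mathcal G_{n-1}$-measurable. Given $\mathcal G_{n-1}$, the variable $Z_n$ equals $qz+a$ with probability $z$, and $qz$ otherwise. The required inequalities are immediate if $a=0$ or $z=1$, so assume $a>0$ and $z<1$.

To treat $(U_n)$, let $k=1+2\lambda'$ and, for $x>0$,
$$f(x)=x(qx+a)^k+(1-x)(qx)^k=(qx)^k+kx\int_0^a(qx+t)^{k-1}\,dt.$$
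Then $E\{(1-Z_n)^k\mid\mathcal G_{n-1}\}=f(1-z)$. Log-convexity is preserved by sums, integrals, products and positive powers. Hence the second expression shows that $s\mapsto\log f(e^s)$ is convex. Since $f(1)=1$, its tangent at $s=0$ gives
$$f(x)\ge x^{f'(1)},\qquad\text{where}\quad f'(1)=1+kq-q^k=1+2q\lambda'+q(1-q^{2\lambda'}).$$
Use $\log(1/q)\le a/q$, and then $1-e^{-2t}\le2t/(1+t)$ with $t=a\lambda'/q$. This yields
$$q(1-q^{2\lambda'})\le\frac{2a}{1/\lambda'+a/q}\le\frac{2a}{1/\lambda+a}=\frac{2a\lambda}{1+a\lambda}.$$
The second inequality holds because $1/\lambda-1/\lambda'\le a^2/q=a/q-a$. By the first identity in (5), $f'(1)\le1+2\lambda$. Thus $f(1-z)\ge(1-z)^{1+2\lambda}$. As $1-Z_n$ is a martingale, $(U_n)$ is a supermartingale.

For the other two processes, regard $q,\lambda,z$ as constants. Let $\theta\in[0,1]$, and let $\eta$ be a Bernoulli variable with mean $\theta z$. Since $1-e^{-a\lambda'}\ge1-e^{-a\lambda}\ge a\lambda/(1+a\lambda)$, identity (5) gives
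$$E\,e^{-\lambda'(qz+a\eta)}=e^{-q\lambda'z}\big\{1-\theta z(1-e^{-a\lambda'})\big\}\le\exp\Big\{-\lambda z\Big(1-\frac{(1-\theta)a}{1+a\lambda}\Big)\Big\}. \tag{7}$$
Taking $\theta=1$ shows that $(V_n)$ is a supermartingale.

Now take $\theta=q$. For any function $g$,
$$E\{(1-Z_n)g(Z_n)\mid\mathcal G_{n-1}\}=(1-z)\big\{qz\,g(qz+a)+(1-qz)\,g(qz)\big\}=(1-z)\,E\,g(qz+a\eta).$$
Put $\rho=1-a^2/(1+a\lambda)\in(0,1)$. By (7) and the concavity of $t\mapsto1-e^{-t}$,
$$E\{(1-Z_n)(1-e^{-\lambda'Z_n})\mid\mathcal G_{n-1}\}\ge(1-z)(1-e^{-\rho\lambda z})\ge\rho\,(1-z)(1-e^{-\lambda z}).$$
Finally,
$$\log\frac1\rho\le\frac1\rho-1=\frac{a^2}{1-a^2+a\lambda}\le\frac{a^2}{q+a\lambda}=\frac1\lambda-\frac1{\lambda'}.$$
Hence $\rho\,e^{-1/\lambda'}\ge e^{-1/\lambda}$, and $(W_n)$ is a submartingale.

(b) On this event, $\sum_n1/\lambda_n<\infty$, while $\sum_nZ_n=\infty$ a.s. by (4).

(c) On this event, $R_0<\infty$ a.s. by Lemma 1, and $\sum_n1/\lambda_n=\infty$. Lemma 3(a) gives $u_n\to0$. Also, $Z_n/\Pi_n$ is constant after the last visit to $B$. Therefore $\lambda_nZ_n=u_nZ_n/\Pi_n\to0$. □

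We can now prove the sufficiency part of the criterion, in a quantitative form.

**Theorem 5.** *For every $c>0$,*
$$E\big\{(N-1)\,1_{\{\kappa<c\}}\mid\mathcal G_0\big\}\le2c\quad\text{a.s.}$$
*In particular, $X_n$ is eventually constant a.s. on $\{\kappa=0\}$.*

*Proof.* Fix $B\in\mathcal B$ and let $\mu(B)$ be the a.s. limit of $Z_n=\sigma_n(B)$. The supermartingale $U_n$ has an a.s. limit $U_\infty\ge0$. Since $(1-Z_n)^{1+2\lambda_n}\le e^{-2\lambda_nZ_n}$, Lemma 4(b) shows that $U_\infty=1-\mu(B)$ a.s. on $\{\kappa<c\}\cap I(B)$. Hence
$$E\big\{1_{\{\kappa<c\}}\,1_{I(B)}\,(1-\mu(B))\mid\mathcal G_0\big\}\le U_0\le2c\,\sigma_0(B), \tag{8}$$
where the last step is Bernoulli's inequality $(1-z)^{1+2c}\ge1-(1+2c)z$.

For a finite Borel partition $\pi$ of $S$, let $N_\pi=\sum_{B\in\pi}1_{I(B)}\ge1$. Since $\sum_{B\in\pi}\mu(B)=1$ a.s., summing (8) over $B\in\pi$ gives
$$E\big\{(N_\pi-1)\,1_{\{\kappa<c\}}\mid\mathcal G_0\big\}\le2c.$$
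Take a refining sequence $(\pi_j)$ of finite Borel partitions which separates the points of $S$. By Lemmas 1 and 3(b), $(X_n)$ takes finitely many values a.s. on $\{\kappa<c\}$. So $N_{\pi_j}\uparrow N$ a.s. on that event, and monotone convergence proves the inequality.

By Lemma 1, it follows that $P(\{\kappa=0\}\setminus C)\le2c$ for every $c>0$. □

The next result goes in the opposite direction. It too holds for arbitrary predictable weights.

**Theorem 6.** *Let $B\in\mathcal B$ satisfy $z=\sigma_0(B)\in(0,1)$. For every $c>0$,*
$$P\big(C\cap\{\kappa>c\}\mid\mathcal G_0\big)\le1-e^{-1/c}(1-z)(1-e^{-cz})\quad\text{a.s.}$$
*Hence, if $\sigma_0$ is nondegenerate and $X_n$ converges a.s., then $P(\kappa\le c)>0$ for every $c>0$.*

*Proof.* On $C\cap\{\kappa>c\}$, one of the events $I(B)$ and $I(S\setminus B)$ fails. If $I(B)$ fails, $\lambda_nZ_n\to0$ a.s. by Lemma 4(c). If $I(S\setminus B)$ fails, $Z_n\to1$ a.s. by (4). In both cases, the a.s. limit $W_\infty$ of $W_n$ is $0$. Since $(W_n)$ is a submartingale with values in $[0,1]$,
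$$e^{-1/c}(1-z)(1-e^{-cz})=W_0\le E(W_\infty\mid\mathcal G_0)\le1-P\big(C\cap\{\kappa>c\}\mid\mathcal G_0\big).$$
□

For exogenous weights, Theorems 5 and 6 match.

**Theorem 7.** *Suppose the weights are exogenous and $\sigma_0$ is nondegenerate. Then, almost surely,*
$$P(C\mid\mathcal G_0)=1\ \text{ if }\kappa=0,\qquad 0<P(C\mid\mathcal G_0)<1\ \text{ if }0<\kappa<\infty,\qquad P(C\mid\mathcal G_0)=0\ \text{ if }\kappa=\infty.$$
*In particular, $X_n$ converges a.s. if and only if $\kappa=0$ a.s. If $\sigma_0$ vanishes on singletons, then also*
$$\kappa\le E(N\mid\mathcal G_0)\le1+2\kappa\quad\text{a.s.}$$

*Proof.* Here $\kappa$ is $\mathcal G_0$-measurable. Apply Theorems 5 and 6 with all rational $c>0$. They give $P(C\mid\mathcal G_0)=1$ on $\{\kappa=0\}$, $P(C\mid\mathcal G_0)<1$ on $\{\kappa>0\}$, and $E(N\mid\mathcal G_0)\le1+2\kappa$. Lemmas 1 and 3(b) give $P(C\mid\mathcal G_0)=0$ on $\{\kappa=\infty\}$.

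On $\{\kappa<\infty\}=\{R_0<\infty\}$ we argue as in [11]. Let $m$ be the first index with $Q_m<1$, which is finite and $\mathcal G_0$-measurable. If $X_m=\dots=X_n$, then $\sigma_n\{X_m\}\ge1-\Pi_n$. Therefore
$$P(C\mid\mathcal G_0)\ge\prod_{n\ge m}(1-\Pi_n)>0.$$

Finally, let $\sigma_0$ vanish on singletons. Its support is infinite, so $N=\infty$ a.s. on $\{\kappa=\infty\}$. Fix $c>0$ and split $S$ into Borel sets $B_1,\dots,B_j$, each of $\sigma_0$-measure $1/j$. By Lemma 4(c), the supermartingale $V_n$ associated with $B_i$ tends to $1$ a.s. on $\{\kappa>c\}\setminus I(B_i)$. Thus
$$1-P\big(I(B_i)\mid\mathcal G_0\big)\le V_0=e^{-c/j}\quad\text{a.s. on }\{\kappa>c\}.$$
On $\{c<\kappa<\infty\}$, Lemma 1 gives $N\ge\sum_i1_{I(B_i)}$ a.s., so $E(N\mid\mathcal G_0)\ge j(1-e^{-c/j})$. Let $j\to\infty$, and then let $c\uparrow\kappa$ along the rationals. □

Since $\kappa$ is monotone in the weights, these theorems identify the bounds that can replace (2). Let $\sigma_0$ be nondegenerate and let $\beta_n\in(0,1]$ be constants. The assumption "$Q_n\le\beta_n$ a.s. for all $n$" guarantees a.s. convergence if and only if the sequence $(\beta_n)$ has $\kappa=0$.

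Further, by the Ionescu-Tulcea theorem, every law on $(0,1]^\infty$ is the law of the weights in some exogenous model. So, for nondegenerate $\sigma_0$, a law for $(Q_n)$ guarantees a.s. convergence in all models (1) if and only if it gives probability one to $\{\kappa=0\}$. A particular model with data-dependent weights may converge without this property.

**Example 8.** Let $\sigma_0$ be nondegenerate, and let $\ell_n$ be the largest $\ell\le n$ such that $X_{n-\ell+1}=\dots=X_n$. Put
$$Q_1=\frac14\qquad\text{and}\qquad Q_{n+1}=\Big(\frac{\ell_n}{\ell_n+1}\Big)^2.$$
If $\ell_n=1$, then $\ell_{n+h}\le h+1$ for all $h$, so $Q_{n+1}\cdots Q_{n+i}\le(i+1)^{-2}$. If in addition $X_{n+1}=\dots=X_{n+i}$, then $\sigma_{n+i}\{X_{n+1}\}\ge1-(i+1)^{-2}$. Hence
$$P(C\mid\mathcal G_n)\ge\prod_{i\ge1}\big\{1-(i+1)^{-2}\big\}=\frac12\quad\text{a.s. on }\{\ell_n=1\}.$$
Outside $C$, we have $\ell_n=1$ infinitely often. Since $P(C\mid\mathcal G_n)\to1_C$ a.s., it follows that $P(C)=1$. But then $1-Q_n\sim2/n$ a.s., and $\kappa>0$ a.s. by Lemma 3(c).

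By Theorem 7, exogenous weights with the same law do not give a.s. convergence. Thus, in general, the law of the weights does not determine whether $X_n$ converges a.s.

The following test for $\kappa=0$ avoids the recursion.

**Theorem 9.**

(a) *On the event*
$$\Big\{R_0<\infty\ \text{ and }\ \sum_{n\ge1}\Big(\frac{\log R_n}{n}\Big)^2=\infty\Big\},$$
*one has $\kappa=0$, so that $X_n$ is a.s. eventually constant.*

(b) *Let $(r_n:n\ge1)$ be a nonincreasing sequence in $(0,1)$. If $\sum_n(n^{-1}\log r_n)^2=\infty$, then $X_n$ converges a.s. on $\{R_n\le r_n\text{ eventually}\}$. If this series converges and $\sigma_0$ is nondegenerate, there are deterministic weights such that $R_n\le r_n$ for all $n\ge1$ and $X_n$ does not converge in probability.*

*Proof.* (a) Fix a point of $\Omega$ at which $R_0<\infty$ and $\kappa>0$. We show that the series converges there. Take $0<c<\min(\kappa,1)$. Then $u_\infty=0$ by Lemma 3(a), and (6) gives
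$$u_n=\sum_{k\ge n}(u_k-u_{k+1})\le R_n.$$
Since $R_n\to0$, for all large $n$ we obtain
$$0\le\log\frac1{R_n}\le\log\frac1{u_n}\le\log\frac1c+\sum_{i=1}^nd_i. \tag{9}$$
On the other hand, $Q_n+(1-Q_n)\lambda_{n-1}\ge c$, so $d_n\le(1-Q_n)/c$. By the last identity in (6),
$$\sum_nd_n^2\le\frac1c\sum_n\Big(\frac1{\lambda_{n-1}}-\frac1{\lambda_n}\Big)\le\frac1{c^2}.$$
Hardy's inequality [6, Theorem 326] states that
$$\sum_n\Big(\frac1n\sum_{i=1}^nd_i\Big)^2\le4\sum_nd_n^2.$$
Together with (9), it gives $\sum_n(n^{-1}\log R_n)^2<\infty$. Thus $\kappa=0$ on the stated event, and Theorem 5 applies.

(b) The first claim follows from (a). For the second, put
$$b_n=\log(1/r_n),\qquad t_n=\frac{2b_{2n}+2}{n},\qquad Q_n=e^{-t_n}.$$
Then $\sum_n(1-Q_n)^2\le\sum_nt_n^2<\infty$, so $X_n$ does not converge in probability by Lemma 2. Since $(b_n)$ is nondecreasing and $[n/2,n]$ contains at least $n/2$ integers,
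$$\sum_{i=1}^nt_i\ge b_n+2\log(n+1).$$
Hence $\Pi_n\le r_n/(n+1)^2$ and $R_n\le r_n\sum_{k\ge n}(k+1)^{-2}\le r_n$. □

**Corollary 10.** *Let $T_n=\sum_{i=1}^n(1-Q_i)$. Then $X_n$ is eventually constant a.s. on the event*
$$\Big\{\liminf_n\frac{T_n}{\log n}>1\ \text{ and }\ \sum_n\Big(\frac{T_n}{n}\Big)^2=\infty\Big\},$$
*and in particular on $\{\liminf_nT_n\sqrt{(\log n)/n}>0\}$.*

*Suppose in addition that $\sigma_0$ is nondegenerate, the weights are deterministic and nondecreasing, and $\liminf_nT_n/\log n>1$. Then a.s. convergence of $X_n$, convergence in probability of $X_n$, and $\sum_n(1-Q_n)^2=\infty$ are equivalent.*

*Proof.* At a point of the displayed event, choose $\theta\in(0,1)$ with $\theta\liminf_nT_n/\log n>1$. Then $K=\sum_ke^{-\theta T_k}<\infty$. Since $\Pi_k\le e^{-T_k}$ and $(T_k)$ is nondecreasing,
$$R_n\le K\,e^{-(1-\theta)T_n}.$$
So $R_0<\infty$ and $\log(1/R_n)\ge(1-\theta)T_n/2$ for large $n$, and Theorem 9(a) applies. The special case follows from $\sum_n1/(n\log n)=\infty$.

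For nondecreasing weights, $T_n/n\ge1-Q_n$. The last assertion then follows from the first and Lemma 2. □

For instance, let $Q_n=1-(n+1)^{-\gamma}$ with $\gamma>0$, and let $\sigma_0$ be nondegenerate. The probability that $X_n$ converges is $1$ if $\gamma\le1/2$, lies in $(0,1)$ if $1/2<\gamma<1$, and is $0$ if $\gamma\ge1$.

We close by showing that, in the last part of Corollary 10, the assumption on $T_n$ cannot be weakened to $R_0<\infty$. Let
$$\tau(0)=1\qquad\text{and}\qquad\tau(j+1)=e^{\tau(j)}.$$
Fix real numbers $m_k$ with $m_1\ge2$ and $m_{k+1}\ge2m_k$. Starting from $n_0=0$ and $\epsilon_0=1/2$, define inductively, for $k\ge0$,
$$Q_n=1-\epsilon_k\quad\text{for }n_k<n\le n_{k+1},\qquad\qquad\epsilon_{k+1}=m_{k+1}\,\Pi_{n_{k+1}},$$
where $n_{k+1}$ is any integer so large that
$$\epsilon_{k+1}\le\epsilon_k,\qquad(n_{k+1}-n_k)\,\epsilon_k^2\ge1,\qquad\Pi_{n_{k+1}}\le\epsilon_k\,\tau(2k)^{-3}. \tag{10}$$

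**Theorem 11.** *These weights are nondecreasing and satisfy $\sum_n(1-Q_n)^2=\infty$ and $R_0<\infty$. If $\sigma_0$ is nondegenerate, $X_n$ converges in probability and $P(C)>0$. However, $X_n$ converges a.s. if and only if*
$$\text{for each }j\ge1\text{ there is }k\ge1\text{ such that }m_k>\tau(k+j). \tag{11}$$

*Proof.* Monotonicity and $\sum_n(1-Q_n)^2=\infty$ follow from (10). For $k\ge1$,
$$\sum_{n_k\le n<n_{k+1}}\Pi_n\le\frac{\Pi_{n_k}}{\epsilon_k}=\frac1{m_k},$$
so $R_0<\infty$. By Lemmas 2 and 3(b) and Theorem 7, it remains to prove that (11) is equivalent to $\kappa=0$.

For $c>0$ and $k\ge1$, put $y_k=1/u_{n_k}\ge1/c$. By Lemma 3(a), $\sum_n1/\lambda_n(c)<\infty$ if and only if $(y_k)$ is bounded. By the last identity in (6),
$$\sum_{n_k<n\le n_{k+1}}d_n=\frac1{\epsilon_k}\Big(\frac1{\lambda_{n_k}}-\frac1{\lambda_{n_{k+1}}}\Big)=\frac{y_k}{m_k}-\frac{\Pi_{n_{k+1}}}{\epsilon_k}\,y_{k+1}.$$
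Since $Q_n\ge1/2$, we have $d_n\le1$, and so $d_n/2\le\log(1+d_n)\le d_n$. Using (6) and (10),
$$\frac12\Big(\frac{y_k}{m_k}-\frac{y_{k+1}}{\tau(2k)^3}\Big)\le\log\frac{y_{k+1}}{y_k}\le\frac{y_k}{m_k}. \tag{12}$$

Suppose (11) holds, and fix $c>0$. By (12),
$$2y_{k+1}\le2y_k\,e^{y_k/2}\le e^{2y_k}.$$
Choosing $j\ge1$ with $2y_1\le\tau(1+j)$, we get $2y_k\le\tau(k+j)$ for all $k$. Put $x_k=y_k/m_k$. By (11), $x_k\le1/2$ for some $k$. Whenever this holds, (12) gives
$$x_{k+1}\le\frac{x_k\,e^{x_k}}2\le\frac{\sqrt e}2\,x_k.$$
Hence $\sum_kx_k<\infty$, and $(y_k)$ is bounded by (12). As $c$ is arbitrary, $\kappa=0$.

Suppose (11) fails. Then there is $j\ge1$ such that $m_k\le t_k:=\tau(k+j)$ for all $k$. Take $c=t_{j+1}^{-3}$. We claim that $y_k\ge t_k^3$ for all $k\ge j+1$. This holds for $k=j+1$, since $y_{j+1}\ge1/c$. Assume that $y_k\ge t_k^3$ and $y_{k+1}<t_{k+1}^3$ for some $k\ge j+1$. Since $t_{k+1}\le\tau(2k)$ and $t_k\ge7$, inequality (12) gives
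$$\log y_{k+1}\ge\frac{t_k^2-1}2\ge3t_k=\log t_{k+1}^3,$$
a contradiction. The claim follows, so $(y_k)$ is unbounded and $\kappa\ge c>0$. □
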